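# Undirected unsplittable flow with congestion polylogarithmic in the number of sources

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *$k$-source unsplittable flow* problem, each of an arbitrary number of commodities must be routed on one path, and all their sources lie in a set of $k$ vertices. For $k=1$ and equal demands, max-flow integrality solves the problem. For larger $k$, rounding each source separately loses a factor linear in $k$, and on directed graphs this loss against the fractional optimum is unavoidable.

We show that on undirected graphs the loss is only polylogarithmic in $k$. We give a randomized $O(\log^3 k)$-approximation algorithm for minimum congestion, for arbitrary demands and arbitrary edge and vertex capacities. The guarantee depends neither on the size of the graph nor on the number of commodities. For unit demands and integer edge capacities, the cut condition alone implies a routing with congestion $O(\log^3 k)$. Here $\Omega(\log k)$ is a known lower bound.

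We also consider routing in rounds. If an undirected edge-capacitated instance is fractionally feasible and all capacities are at least a sufficiently large multiple of $\log^4 k$ times the maximum demand, then $O(\log^3 k)$ rounds suffice.

## 1 Introduction

In the *$k$-source unsplittable flow* problem the input is a capacitated network on $n$ vertices and a list of commodities. Commodity $i$ has a source $s_i$, a sink $t_i$ and a demand $\rho_i$, and must be routed on a single $s_i$-$t_i$ path. There may be any number of commodities and sinks, but there are at most $k$ distinct sources. The main objective is the *congestion*, the largest ratio of load to capacity. One may also keep the capacities fixed and either minimize the number of rounds needed to route everything or maximize the demand routed in one round.

With one source and equal demands, the integrality theorem for maximum flow solves the problem. Kleinberg [14] used this theorem to obtain constant-factor approximations for one source and arbitrary demands. The constants were improved by Kolliopoulos and Stein [15] and by Dinitz, Garg and Goemans [7].

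Kolliopoulos and Stein also examined several sources. They showed that a rounding theorem for unit demands extends to arbitrary demands with a constant loss. They also showed that, with two sources, approximating congestion within a factor below 2 is NP-hard. They read this as a sign that even an approximate integrality theorem for several sources would be difficult to obtain. We ask how good such a theorem can be as a function of $k$.

Two general bounds are standard when no demand exceeds the smallest capacity. Applying [7] to each source gives a factor $k+1$, and randomized rounding [19] gives $O(\log n/\log\log n)$. For undirected graphs, Chuzhoy's routing algorithms and sparsifiers [4, 5] replace $n$ by the number of commodities or the total degree of the terminals. Neither quantity is bounded in terms of $k$. For *fractional* routing the dependence on $k$ is known: under the cut condition, congestion $O(\log k)$ suffices [10, 3]. To our knowledge, no bound for integral routing that is independent of $n$ and sublinear in $k$ was known. The recent work [6] also allows several sources, but they supply a single commodity.

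**Our results.** We prove an approximate integrality theorem for undirected graphs with a loss of $O(\log^3 k)$. Our algorithms are randomized, run in expected polynomial time, and always meet the stated bounds.

**Unit demands.** Suppose the capacities are integers and the instance has a feasible fractional routing. We find an integral routing with congestion $O(\log^3 k)$. If only edges have capacities, the cut condition suffices (Theorem 4.1). Expanders give a lower bound of $\Omega(\log k)$ under the cut condition [16]. Thus the integer flow-cut gap of Chekuri, Shepherd and Weibel [3] is $(\log k)^{\Theta(1)}$ in the worst case, where $k$ is the size of a vertex cover of the demand graph.

**Minimum congestion.** We obtain an $O(\log^3 k)$-approximation on undirected graphs with edge and vertex capacities. No relation between demands and capacities is assumed (Theorem 5.2).

**Rounds and routable demand.** Consider a fractionally feasible undirected instance with edge capacities at least $C\log^4 k$ times the largest demand, for a suitable constant $C$. We route it in $O(\log^3 k)$ rounds. Hence an $\Omega(1/\log^3 k)$ fraction of its demand can be routed within the capacities (Theorem 6.1).

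**Terminal cuts.** In a connected undirected graph with positive integer edge capacities and $k$ terminals, one family of terminal-to-terminal paths with congestion $O(\log^5 k)$ attains all minimum terminal cut values simultaneously (Theorem 7.1).

**Limits.** On directed graphs the integrality gap is at least $k$. Section 8 gives the standard example. We do not determine the optimal exponent for undirected graphs. Against the fractional optimum, the known lower bound grows only roughly as $\log\log k$ [1]. Our ratio improves on randomized rounding when $\log^3 k=o(\log n/\log\log n)$.

**Techniques.** The integral paths come from $O(\log^2 k)$ single-commodity flow computations. The first moves all sinks to sources, a reduction used for fractional flows in [3]. Each later flow supplies paths between sources, although we do not control which sources it pairs up. We treat these paths as edges of a $k$-vertex multigraph and route the commodities in that multigraph.

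The flows are chosen in the manner of the cut-matching game of Khandekar, Rao and Vazirani [13], which was applied to integral routing in [20, 4]. Our analysis adapts the entropy argument of Khandekar, Khot, Orecchia and Vishnoi [12].

Two further ideas remove the dependence on the number of commodities.

- The game is played on the demand graph, with a random walk on the $k$ sources. It needs no well-linked decomposition, and its entropy is at most $\log k$ however many commodities there are.
- Pairs of very different multiplicities play separate games, and one flow computation serves all these games at once.

## 2 Preliminaries

Except in Section 8, $G=(V,E)$ is undirected. An *element* is an edge or a vertex. Each element $x$ has a capacity $c_x\in[0,\infty]$. The network is *edge-capacitated* if all vertex capacities are infinite. Capacities are *integral* if all finite ones are integers.

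The sources lie in a set $K\subseteq V$ with $|K|\le k$, where $k\ge2$. Commodities are listed explicitly and have $s_i\ne t_i$. A *routing* gives each commodity one path, and a *fractional routing* gives it a probability distribution on paths. The *load* of an element is the total demand through it, counting the ends of paths. A fractional routing is *feasible* if no load exceeds its capacity. We write $\log$ for the logarithm to base 2.

Unit-demand commodities form a multiset $D$ of unordered pairs, which we also view as a multigraph. For a multigraph $R$ and a vertex set $S$, let $|R|$ be the number of edges of $R$, and let $R(S)$ be the number with exactly one end in $S$. Let $\delta(S)$ be the set of edges of $G$ with exactly one end in $S$, and let $c(S)$ be their total capacity. The *cut condition* states that $D(S)\le c(S)$ for every $S\subseteq V$.

A *$c$-packing* is a multiset of paths in $G$, each given a direction, such that at most $c_x$ of them contain any element $x$. In a *fractional* packing the paths have nonnegative weights. The *imbalance* of a collection of directed paths or arcs at $v$ is the amount starting at $v$ minus the amount ending at $v$.

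The following is max-flow integrality [8], after splitting vertices and cancelling opposite flows on edges.

**Theorem 2.1** *Let $c$ be integral. If an integer vector $b$ is the imbalance of a fractional $c$-packing, then it is the imbalance of a $c$-packing in which every path goes from a vertex with $b>0$ to a vertex with $b<0$. Such a packing can be found in time polynomial in the size of $G$ and in $\sum_v|b(v)|$.*

Call $D$ *$c$-linkable* if, whenever some members of $D$ are selected and given directions, their imbalance is that of a fractional $c$-packing.

**Lemma 2.1** *A unit-demand instance $D$ is $c$-linkable if it has a feasible fractional routing. In an edge-capacitated network, it is $c$-linkable if it satisfies the cut condition.*

**Proof.** In the first case, direct the fractional paths of the selected members accordingly. In the second case, the imbalance $b$ satisfies $|\sum_{v\in S}b(v)|\le D(S)\le c(S)$ for every $S$, so the max-flow min-cut theorem applies. ∎

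We also use the random partition of Călinescu, Karloff and Rabani [2].

**Theorem 2.2** *Given a pseudometric $d$ on at most $k$ points and $\Delta>0$, one can sample in polynomial time a partition into parts of diameter at most $\Delta$ that separates any $u,v$ with probability at most $8(1+\ln k)\,d(u,v)/\Delta$.*

We use the Chernoff bound in the following form. A sum of independent indicator variables with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

## 3 Routing most of the demand between sources

All multigraphs in this section have vertex set $K$, and $G$ plays no role. We route pairs in an auxiliary multigraph whose edges, called *links*, are supplied on request. Section 4 realizes the links in $G$. Put

$$\alpha=\lceil 2^{17}(1+\ln k)\rceil .$$

The first lemma combines randomized rounding [19] with the usual multicut argument [9].

**Lemma 3.1** *Let $R$ and $L$ be multigraphs on $K$ with $N=|R|\ge1$. In expected polynomial time, algorithm* ROUTE_OR_CUT *finds one of the following.*

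*(a) Simple paths in $L$ joining the ends of at least $N/4$ members of $R$, with each edge of $L$ used at most $2\alpha$ times.*

*(b) A set $S\subseteq K$ with $R(S)\ge N/32$ and $L(S)\le 2^{-10}N$.*

**Proof.** Solve the linear program that maximizes the total flow in $L$, where each member of $R$ may send at most 1 between its ends and each edge has capacity $\alpha$.

Suppose first that the optimum is at least $N/2$. Each member independently chooses one of its flow paths with probability equal to that path's value, and otherwise chooses no path. By Markov's inequality, at least $N/4$ members choose a path with probability at least $1/3$.

Consider two vertices joined by $m\ge1$ parallel edges. The expected number of chosen paths using these edges is at most $\alpha m$. The actual number exceeds $2\alpha m$ with probability at most $e^{-\alpha/3}$. Since $k^2e^{-\alpha/3}<1/6$, with probability at least $1/6$ enough members are routed and no such excess occurs. Spreading the paths evenly over parallel edges then gives (a).

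Suppose now that the optimum is less than $N/2$. The dual program gives edge lengths $\ell_e\ge0$ and numbers $y_a\ge0$ with

$$\sum_{a\in R}y_a+\alpha\sum_{e\in L}\ell_e<N/2,\qquad y_a+d(u,v)\ge1\quad\text{for each } a=\{u,v\}\in R.$$

Here $d$ is the shortest-path distance in $L$ under $\ell$, truncated at 1. Fewer than $3N/4$ members have $y_a\ge2/3$. Hence more than $N/4$ members have their ends at distance greater than $1/3$.

Apply Theorem 2.2 with $\Delta=1/3$, and put each part into $S$ independently with probability $1/2$. Then

$$\mathbb E\,R(S)\ge N/8,\qquad \mathbb E\,L(S)\le 12(1+\ln k)\sum_e\ell_e\le 2^{-14}N .$$

The variable $W=R(S)-2^{10}L(S)$ is at most $N$ and has mean at least $N/16$. Therefore $W\ge N/32$ with probability at least $1/32$, and this event implies (b).

In both cases the outcome can be checked, and we repeat until it is valid. ∎

A *request* is a pair $(A,S)$, where $S\subseteq K$ and $A$ is a multiset of arcs from $S$ to $K\setminus S$. An *answer* to it is a multigraph $M$ such that:

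- $|M|\ge|A|/2$;
- every edge of $M$ has exactly one end in $S$;
- the degree of each vertex in $M$ is at most its degree in $A$.

An answer need not join any pair that $A$ joins.

ALGORITHM PHASE$(R)$

*Step 1.* Let $L$ be the empty multigraph on $K$.

*Step 2.* Run ROUTE_OR_CUT on $R$ and $L$. If it finds paths, output them and stop.

*Step 3.* Otherwise it finds a set $S$. Let $A$ consist of the members of $R$ that cross $S$, directed out of $S$. Issue the request $(A,S)$, add the edges of the answer to $L$, and return to Step 2.

**Lemma 3.2** *However its requests are answered,* PHASE *issues at most $128\log k$ of them.*

**Proof.** Let $N=|R|$, and let $\deg(v)$ be the degree of $v$ in $R$. Fix the first $T$ requests $(A_t,S_t)$ and their answers $M_t$. Each $M_t$ has at least $N/64$ edges and has degree at most $\deg(v)$ at every $v$.

Define a Markov chain $X_0,\dots,X_T$ on the vertices of positive degree. The start $X_0$ has distribution $\pi(v)=\deg(v)/2N$. At step $t$, the chain leaves $v$ along each incident edge of $M_t$ with probability $1/(2\deg(v))$, and otherwise stays at $v$.

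If $X_{t-1}$ has distribution $\pi$, then each edge of $M_t$ is traversed in each direction with probability $1/4N$. So the joint distribution of $(X_{t-1},X_t)$ is symmetric, and every $X_t$ has distribution $\pi$.

Write $H$ for entropy, $I$ for mutual information and $h$ for the binary entropy function. We show that $H(X_0\mid X_t)$ grows by at least $1/128$ at each step. Fix $t$. Let $Y$ be the indicator of $X_0\in S_t$, and let $Z$ be the indicator of $X_{t-1}\in S_t$. The Markov property and the data processing inequality give

$$
\begin{aligned}
H(X_0\mid X_t)-H(X_0\mid X_{t-1})&=I(X_0;X_{t-1}\mid X_t)\\
&\ge I(Y;Z\mid X_t)\\
&\ge H(Z\mid X_t)-H(Z\mid Y).
\end{aligned}\tag{1}
$$

Let $m_v$ be the degree of $v$ in $M_t$. Given $X_t=v$, the vertex $X_{t-1}$ lies on the other side of $S_t$ with probability $m_v/(2\deg(v))\le1/2$. Since $h(p)\ge2p$ on $[0,1/2]$,

$$H(Z\mid X_t)\ge\sum_v\frac{\deg(v)}{2N}\cdot\frac{m_v}{\deg(v)}=\frac{|M_t|}{N}\ge\frac1{64}.$$

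If $Y\ne Z$, the chain has traversed an edge of $M_1\cup\dots\cup M_{t-1}$ that crosses $S_t$. By Lemma 3.1(b), there are at most $2^{-10}N$ such edges. Each is traversed with probability $1/2N$. Thus $\Pr[Y\ne Z]\le2^{-11}$, and

$$H(Z\mid Y)\le h(2^{-11})<\frac1{128}.$$

The right side of (1) is therefore at least $1/128$. Since $H(X_0\mid X_0)=0$ and $H(X_0\mid X_T)\le\log k$, we obtain $T\le128\log k$. ∎

Algorithm REDUCE$(R,\theta)$ repeats the following while $|R|>\theta$: it runs PHASE$(R)$ and deletes the routed members from $R$. Each phase uses only its own links and removes at least a quarter of $R$. This gives the main result of the section.

**Lemma 3.3** *Suppose $|R|\le B\theta$, where $\theta>0$ and $B>1$. Then* REDUCE *issues at most $128\log k\cdot\lceil\log_{4/3}B\rceil$ requests, each with more than $\theta/32$ arcs. It finds simple paths of links for all but at most $\theta$ members of $R$, and uses each link at most $2\alpha$ times.*

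## 4 An approximate integrality theorem

In this section demands are 1 and capacities are integral. We first move the sinks into $K$.

**Lemma 4.1** *Let $D$ be $c$-linkable. In polynomial time one can find a $c$-packing consisting of a path $Q_i$ from $t_i$ to a vertex $\sigma_i\in K$ for every $i$ with $t_i\notin K$. Put $\sigma_i=t_i$ for the other commodities. Then the multiset $D^*$ of pairs $\{s_i,\sigma_i\}$ with $s_i\ne\sigma_i$ is $2c$-linkable.*

**Proof.** Direct every commodity with $t_i\notin K$ from $t_i$ to $s_i$. The imbalance at a vertex outside $K$ is its number of sinks, and the imbalance on $K$ is nonpositive. Theorem 2.1 gives the paths $Q_i$.

The arc $(\sigma_i,s_i)$ has the same imbalance as the arc $(t_i,s_i)$ together with the reverse of $Q_i$, where $Q_i$ is omitted if $t_i\in K$. Reversing all directions gives the corresponding statement for $(s_i,\sigma_i)$. So the imbalance of a directed selection from $D^*$ is that of a directed selection from $D$ plus that of a $c$-packing. ∎

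We could now run REDUCE on $D^*$ and answer each request by Theorem 2.1. However, the number of phases would grow with $\log|D^*|$. To avoid this, we group the pairs by multiplicity.

Put $\Lambda=64k^4$. A pair $\{u,v\}$ has *level* $j$ if its multiplicity in $D^*$ lies in $[\Lambda^j,\Lambda^{j+1})$. Let $D_j$ consist of all copies of the pairs of level $j$.

Even and odd levels are processed separately. Until the proof of Theorem 4.1, we consider only levels of one parity. Let $D_{<j}$ be the union of the levels of that parity below $j$. There are fewer than $k^2/2$ distinct pairs, so

$$|D_j|<\tfrac12k^2\Lambda^{j+1},\qquad |D_{<j}|<\tfrac12k^2\Lambda^{j-1}.\tag{2}$$

The next lemma answers the requests of all levels with one flow. A link of level $j$ is allowed to use pairs of higher level as if they were already connected. We call such a use a *hop*.

**Lemma 4.2** *Suppose that each of several levels $j$ issues a request $(A_j,S_j)$, where $A_j$ is a directed selection from $D_j$ and $|A_j|>\Lambda^j/64$. In polynomial time, algorithm* JOINT_ANSWER *finds one $2c$-packing $\mathcal P$ and an answer $M_j$ to each request, with the following properties.*

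*(a) Each edge $uv$ of $M_j$ has a* chain*, a sequence of fewer than $k$ steps leading from $u$ to $v$. Each step is a path of $\mathcal P$ or a hop across a pair of level greater than $j$.*

*(b) Each path of $\mathcal P$ occurs at most once in all the chains together.*

**Proof.** Let $A$ be the union of the $A_j$. By Lemma 4.1 and Theorem 2.1, we can find a $2c$-packing $\mathcal P$ with the same imbalance as $A$ and with all path ends in $K$.

Form a directed multigraph on $K$. It has one arc for each path of $\mathcal P$, and it has the reverse of each arc of $A$. Every vertex has equal indegree and outdegree. Decompose the arcs into simple directed cycles, each of which has at most $k$ arcs.

Discard the cycles that contain no reversed arc of $A$. Assign each other cycle to the *lowest* level among its reversed arcs.

From each cycle assigned to level $j$, delete the reversed arcs of $A_j$. Every deleted arc goes from $K\setminus S_j$ to $S_j$. So if $p$ arcs are deleted, the cycle breaks into $p$ directed paths, each from $S_j$ to $K\setminus S_j$. For each such path, put an edge between its ends into $M_j$, and take the path as its chain. Properties (a) and (b) follow.

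Every edge of $M_j$ crosses $S_j$. Each end of a deleted arc accounts for exactly one end of an edge of $M_j$, so the degree condition holds.

It remains to bound $|M_j|$. The difference $|A_j|-|M_j|$ is the number of reversed arcs of $A_j$ in cycles assigned to lower levels. There are at most $|D_{<j}|$ such cycles. By (2),

$$|A_j|-|M_j|\le k|D_{<j}|<\tfrac12k^3\Lambda^{j-1}\le\Lambda^j/128<|A_j|/2 .$$

Thus $M_j$ is an answer. ∎

ALGORITHM UNIT_ROUTING$(G,c,K,D)$

*Step 1.* Compute the paths $Q_i$ and the multiset $D^*$ of Lemma 4.1. Perform Steps 2 to 4 once for each parity of levels.

*Step 2.* Run REDUCE$(D_j,\Lambda^j/2)$ for all levels concurrently. In each *stage*, collect the next request from every unfinished level and call JOINT_ANSWER once. In every output path, replace each link by its chain. Call the result a *template* for the pair of its ends.

*Step 3.* Create one *job* for each member of each $D_j$. Process the levels in increasing order. For each pair of the current level, distribute its jobs as evenly as possible over its templates. When a job receives a template, create one new job for each hop in that template, on the pair that the hop crosses.

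*Step 4.* Process the levels in decreasing order. Turn each job into a walk in $G$ by following its template, replacing each hop by the walk of the job created for it.

*Step 5.* For commodity $i$, join $Q_i$ to the walk for its member $\{\sigma_i,s_i\}$ of $D^*$, omitting either part if it is absent. Shorten the result to a simple path.

**Lemma 4.3** *In Step 3, every pair that has jobs has a template, and every template receives at most four jobs.*

**Proof.** Consider a pair of level $j$ with multiplicity $m\ge\Lambda^j$. REDUCE leaves at most $\Lambda^j/2$ members of $D_j$ unrouted. So the pair has at least $m/2$ templates.

We show by induction on the level that it has at most $2m$ jobs. By the induction hypothesis and (2), the lower levels have at most $2|D_{<j}|<k^2\Lambda^{j-1}$ jobs in total. A template consists of fewer than $k$ chains, so it has fewer than $k^2$ hops. Hence the lower levels create fewer than $k^4\Lambda^{j-1}<m$ new jobs. Only lower levels can create jobs on this pair, so it has at most $2m$ jobs, including its $m$ initial ones. ∎

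**Theorem 4.1** *There is an integer $\beta=\beta(k)=O(\log^3k)$ with the following property. Let $G$ be undirected with integral capacities $c$, and let $D$ be a unit-demand instance with at most $k$ sources. Suppose that $D$ has a feasible fractional routing, or that $G$ is edge-capacitated and $D$ satisfies the cut condition. Then* UNIT_ROUTING *finds, in expected polynomial time, a routing with load at most $\beta c_x$ on every element $x$.*

**Proof.** By Lemma 2.1, $D$ is $c$-linkable. By (2), Lemma 3.3 applies at every level with $\theta=\Lambda^j/2$ and $B=k^2\Lambda=64k^6$. Each request of level $j$ therefore has more than $\Lambda^j/64$ arcs, as Lemma 4.2 requires. The number of stages for one parity is at most

$$T=\lceil128\log k\rceil\cdot\lceil\log_{4/3}(64k^6)\rceil=O(\log^2k).$$

Each stage produces one $2c$-packing. A path of that packing lies in the chain of at most one link. That link lies in at most $2\alpha$ templates, and each template receives at most four jobs. The walk of each job is used exactly once, either for a commodity or for a hop. So each packing path occurs at most $8\alpha$ times in the final walks.

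Adding the two parities and the paths $Q_i$, the load on $x$ is at most

$$2\cdot T\cdot 2c_x\cdot8\alpha+c_x=(32\alpha T+1)\,c_x .$$

Shortening walks does not increase any load. Take $\beta=32\alpha T+1$.

There are at most $k^2$ nonempty levels and at most $2|D|$ jobs. Every subroutine runs on an input of polynomial size, so the expected running time is polynomial. ∎

Linkability is needed only for the existence of the packings. On an arbitrary input, the algorithm either meets an infeasible flow problem, which it detects, or returns a routing with the stated bound.

## 5 Minimizing congestion with arbitrary demands and capacities

We now apply the grouping method of Kolliopoulos and Stein [15]. Given a fractional routing $f$, let $f_x$ be its load on $x$. Let $\mu_x$ be the largest demand of a commodity that uses $x$ in $f$, or 0 if there is none.

*Class* $j$ consists of the commodities with demand in $(2^{j-1},2^j]$. Let $y^j_x$ be the sum, over the commodities of class $j$, of the probability of using $x$. Then

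$$\sum_j2^jy^j_x\le2f_x.\tag{3}$$

**Theorem 5.1** *Given a fractional routing $f$ of an undirected instance with at most $k$ sources, one can find in expected polynomial time a routing with load at most $\beta(2f_x+4\mu_x)$ on every element $x$.*

**Proof.** With unit demands, class $j$ is fractionally feasible for the capacities $\lceil y^j_x\rceil$. Route it by Theorem 4.1.

With its true demands, the class loads $x$ by at most $2^j\beta\lceil y^j_x\rceil$. This is zero unless the class uses $x$ in $f$. Every class that uses $x$ has $2^j<2\mu_x$, so the values $2^j$ of these classes sum to at most $4\mu_x$. Summing over the classes and applying (3) gives the bound. ∎

**Theorem 5.2** *Minimum congestion for $k$-source unsplittable flow on undirected graphs has an $O(\log^3k)$-approximation algorithm that runs in expected polynomial time. The demands and the positive edge and vertex capacities may be arbitrary.*

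**Proof.** For each value $\tau$ among the ratios $\rho_i/c_x$, allow commodity $i$ to use element $x$ only if $\rho_i/c_x\le\tau$. Compute the minimum fractional congestion $\lambda(\tau)$ under this restriction, taking it to be infinite if no routing exists. Choose $\tau$ to minimize $\max\{\tau,\lambda(\tau)\}$, and let $f$ be the corresponding fractional routing.

Let $\lambda^*$ be the optimal unsplittable congestion. In an optimal routing, let $\tau^*$ be the largest ratio $\rho_i/c_x$ for which $x$ lies on the path of commodity $i$. Then $\tau^*\le\lambda^*$ and $\lambda(\tau^*)\le\lambda^*$.

Hence $f_x\le\lambda^*c_x$ and $\mu_x\le\lambda^*c_x$ for every element of finite capacity. Theorem 5.1 gives congestion at most $6\beta\lambda^*$. ∎

## 6 Routing in rounds

In this section the network is edge-capacitated. We may assume that it is connected, since components can be treated separately.

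We divide the commodities into groups, each of which satisfies the cut condition with room to spare. A random division is analyzed by a union bound over cuts, which would normally bring in $n$. We therefore balance the sinks along a spanning tree and use randomness only for the partitions of $K$.

**Lemma 6.1** *Let $q\ge1$ be an integer and let $\gamma=\lceil6\ln(4kq)\rceil$. Suppose that every edge has capacity at least $q\gamma$ and that the unit-demand instance $D$ satisfies the cut condition. One can sample in polynomial time a partition $D^1,\dots,D^q$ of $D$ such that, with probability at least $5/6$,*

$$D^g(S)\le12\,c(S)/q\qquad\text{for all } g \text{ and all } S\subseteq V .$$

**Proof.** Take a closed walk that traverses each edge of a spanning tree twice. List the commodities in the order in which their sinks are first visited. Cut the list into consecutive blocks of size $q$, where the last block may be smaller. In each block, independently, assign the commodities to distinct groups uniformly at random.

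First let $U$ be a nonempty set of vertices disjoint from $K$. Every commodity with its sink in $U$ crosses $U$, so there are at most $c(U)$ of them. The walk enters $U$ at most $|\delta(U)|$ times, so these commodities form at most $|\delta(U)|+1$ intervals of the list. An interval of length $\ell$ meets at most $\ell/q+2$ blocks. Since $1\le|\delta(U)|\le c(U)/q$, each group has at most

$$c(U)/q+2(|\delta(U)|+1)\le5\,c(U)/q\tag{4}$$

sinks in $U$. The bound $5c(U)/q$ also holds when $U$ is empty.

Next, for each $A\subseteq K$, fix a set $S_A$ that minimizes $c(S_A)$ subject to $S_A\cap K=A$. Take $S_\emptyset=\emptyset$ and $S_K=V$.

For any other $A$, order $K$ cyclically by first visits, and let $r\ge2$ be the number of consecutive pairs that $A$ separates. At most $2k^r$ sets $A$ have a given value of $r$. The walk crosses $\delta(S_A)$ at least $r$ times, so $c(S_A)\ge q\gamma r/2$.

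The variable $D^g(S_A)$ is a sum of independent indicators, one per block, and its mean is at most $c(S_A)/q$. It therefore exceeds $2c(S_A)/q$ with probability at most $e^{-\gamma r/6}\le(4kq)^{-r}$. The probability that this happens for some $g$ and $A$ is at most

$$2q\sum_{r\ge2}(4q)^{-r}\le\frac16 .$$

Assume that it happens for none. Given $S\subseteq V$, put $A=S\cap K$ and $U=S\,\triangle\,S_A$. The set $U$ is disjoint from $K$, and $c(U)\le c(S)+c(S_A)\le2c(S)$. A commodity that crosses $S$ either crosses $S_A$ or has its sink in $U$. By (4),

$$D^g(S)\le2c(S_A)/q+5c(U)/q\le12\,c(S)/q .$$

This proves the lemma. ∎

**Theorem 6.1** *There is a constant $C$ for which the following holds. Consider an undirected edge-capacitated instance with at most $k$ sources and a feasible fractional routing. If every capacity is at least $C\rho_{\max}\log^4k$, where $\rho_{\max}$ is the largest demand, then all commodities can be routed in $O(\log^3k)$ rounds, each respecting the capacities. The rounds can be found in expected polynomial time.*

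**Proof.** Put $q=48\beta$, so that $\gamma=O(\log k)$. Define the classes and the numbers $y^j_e$ from the feasible fractional routing, as in Section 5.

With unit demands, class $j$ satisfies the cut condition for the capacities $y^j_e+q\gamma$. Divide it into $q$ groups by Lemma 6.1. With probability at least $5/6$, every group satisfies the cut condition for the integral capacities

$$\lceil12y^j_e/q+12\gamma\rceil\le12y^j_e/q+13\gamma .$$

Run UNIT_ROUTING on each group with these capacities. If a flow problem turns out to be infeasible, sample the partition of this class again.

Round $g$ consists of group $g$ from every class. The values $2^j$ of the nonempty classes sum to at most $4\rho_{\max}$. By (3), the load of a round on $e$ is at most

$$\beta\left(\frac{24c_e}{q}+52\gamma\rho_{\max}\right)=\frac{c_e}{2}+52\beta\gamma\rho_{\max}.$$

This is at most $c_e$ when $c_e\ge104\beta\gamma\rho_{\max}$. Since $\beta\gamma=O(\log^4k)$, the theorem follows. ∎

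Under the same assumptions, the best of these rounds carries an $\Omega(1/\log^3k)$ fraction of the total demand.

## 7 An application to terminal cuts

For $A\subseteq K$, let $\kappa(A)=\min\{c(S):S\cap K=A\}$. A single maximum flow gives $\kappa(A)$ paths between $A$ and $K\setminus A$. We show that one family of paths can do this for every $A$, with congestion that depends only on $k$.

We use two known results.

- Moitra [18] proved that there are nonnegative weights $w$ on the pairs of $K$ whose cut values satisfy $\kappa(A)\le w(A)\le O(\log k)\,\kappa(A)$ for all $A$.
- Karger [11] proved the following for a suitable constant $C_0$. Suppose the edges of a multigraph on at most $k$ vertices are kept independently, and every cut has expected size at least $C_0\log k$. Then, with positive probability, every cut is within a factor 2 of its expectation.

**Theorem 7.1** *Let $G$ be a connected undirected graph with positive integer edge capacities, and let $K$ be a set of at most $k$ vertices. There is a multiset of paths with ends in $K$ and congestion $O(\log^5k)$ such that, for every $A\subseteq K$, at least $\kappa(A)$ of the paths have exactly one end in $A$.*

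**Proof.** Multiply Moitra's weights by $\lceil C_0\log k\rceil+2$. Round each weight up or down independently, preserving its expectation. Since $\kappa(A)\ge1$ for every nonempty proper subset $A$ of $K$, Karger's theorem applies. So there is a multigraph $D$ on $K$ with

$$\kappa(A)\le D(A)\le O(\log^2k)\,\kappa(A)\qquad\text{for all }A\subseteq K.$$

For $S\subseteq V$, we have $D(S)=D(S\cap K)\le O(\log^2k)\,c(S)$. Thus $D$ satisfies the cut condition once the capacities are multiplied by an integer of size $O(\log^2k)$. Route $D$ by Theorem 4.1. ∎

## 8 A lower bound for directed graphs

Our algorithm traverses paths in either direction, and this is essential. The example below is a standard nested-interval construction, in the style of the directed integrality gap of [17]. We include it to show that it needs only one source per level.

**Theorem 8.1** *For every $k\ge2$ there is a directed acyclic instance with $k$ sources, unit demands and unit arc capacities that has a feasible fractional routing, while every unsplittable routing has congestion at least $k$.*

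**Proof.** Order the words of length $k$ over $\{1,\dots,k\}$ lexicographically. Form a directed line with an arc $(a_w,b_w)$ for each word $w$ and an arc $(b_w,a_{w'})$ whenever $w'$ follows $w$. For a word $u$ of length at most $k$, the *block* of $u$ is the shortest subpath that contains the arcs $(a_w,b_w)$ of all words $w$ with prefix $u$.

For $1\le j\le k$, add a source $s_j$ with an arc to the start of the block of each word of length $j$. For each word $v$ of length $j-1$, add a sink $t_v$ and a commodity from $s_j$ to $t_v$. The sink has an arc from the end of the block of each one-letter extension of $v$.

Send $1/k$ of each commodity through each of its $k$ blocks. Every source then contributes at most $1/k$ to any arc, so this fractional routing is feasible.

Any path from $s_j$ to $t_v$ traverses the whole block of some one-letter extension of $v$. Given a routing, start with the empty word. Repeatedly replace the current word $v$ by an extension whose block is traversed by the path to $t_v$. After $k$ steps we reach a word $w$ whose arc $(a_w,b_w)$ lies on $k$ paths. ∎
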